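# When Can Direct Policy Iteration Stop? A Sharp Optimality Test without Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct data-driven policy iteration improves a controller without estimating a model. We ask whether it can also tell, without a model, how far its controller is from optimal. We consider the noise-free discrete-time linear quadratic regulator with $n$ states, a positive definite optimal kernel $P^*$, a stabilizing initial gain, and exact policy iteration steps. To two successive value kernels we attach the angle $\Theta_i=\sum_j\arccos\sqrt{\lambda_j(P_i^{-1}P_{i+1})}$. If $\Theta_i<\pi/4$, then $P^*\succeq\cos^2(2\Theta_i)P_i$ and $P_{i+1}-P^*\preceq\tan^2(2\Theta_i)(P_i-P_{i+1})$, whatever the plant and the weights. The threshold $\pi/4$ is optimal for every $n$, and the factor $\tan^2(2\Theta_i)$ is optimal for $n\ge2$. In particular, stopping when the kernel changes by at most a fraction $\delta$ in every direction bounds the suboptimality ratio, uniformly over all such problems, if and only if $\delta<\sin^2(\pi/(4n))$. If $P_1\preceq MP^*$, the resulting test certifies relative accuracy $\varepsilon\le1/3$ within $32n(\ln M+4)+\log_2\ln(1/\varepsilon)+6$ episodes. For $M\ge12$, the order $n\log M$ cannot be improved.

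## 1 Introduction

An unknown plant can be controlled by first identifying a model, or by computing the controller directly from data. Song and Iannelli [1] compare these routes for policy iteration (PI) [2] applied to the linear quadratic regulator (LQR). Their indirect scheme couples PI with recursive least squares. Their direct scheme (DPI), which builds on [3], obtains in each episode the value kernel $P_i$ of the current gain and an improved gain. They find that a model permits shorter episodes and weaker excitation.

A model has a further use: if it is accurate, it shows when learning is finished. The algorithms in [1] have no stopping rule. Their error bounds involve the unknown optimal kernel $P^*$ and a contraction constant that is only shown to exist. A common practice is to stop when two successive kernels are close [4]. A small change, however, can mean either convergence or slow progress far from the optimum. Can the kernels alone distinguish the two cases?

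The estimates known to us require more information. The convergence rates and local regions in [5, 6, 7] depend on the plant. Residual bounds for Riccati equations [8] use the inverse of a closed-loop Lyapunov operator. The Bellman inequality argument of relaxed dynamic programming [9] needs no model, but it compares the change of the kernel with the stage cost, and so it deteriorates when the closed loop is slow. In the limit of marginal stability, Newton's method for Riccati equations also loses its quadratic convergence [10]. One might therefore expect every valid stopping rule to involve a stability margin or a condition number.

We show that neither is needed. A single angle computed from two kernels plays the role that the Newton decrement has in self-concordant optimization [11]. For exact PI with $P^*\succ0$, our contributions are:

1. an optimality test that uses two successive kernels and nothing else;
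2. a proof that its threshold is optimal, which gives the exact range of valid relative tolerances for each state dimension;
3. upper and lower bounds, matching up to a universal factor, on the number of episodes before the test succeeds, when the initial suboptimality ratio is bounded by $M\ge12$.

The test rests on ideas from model reduction. Its proof adapts the balanced truncation bound of Enns and Glover [12, 13], in a storage function form such as that of [14]. Truncation of normalized factors is due to Meyer [15], and sums of arcsines of Hankel singular values appear in Vinnicombe's gap metric bounds [16]. Our examples use separated time scales, the usual device for showing that truncation bounds are tight, and the form of Newton's iteration introduced by Wilson for spectral factorization [17]. We have not found these tools applied to the stopping problem for PI.

Section 2 fixes the setting. Section 3 presents the test and its sharpness, and Section 4 counts episodes. Section 5 discusses the results, Section 6 gives two examples, and Section 7 concludes. The proofs are in the appendices.

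### Notation

The relation $\preceq$ is the semidefinite order, $\lambda_j(\cdot)$ denotes eigenvalues, and $X^{\mathsf H}$ is the conjugate transpose. We write $|x|$ for the Euclidean norm and $|x|_P^2=x^{\mathsf H}Px$. The symbol $\|\cdot\|$ is the spectral norm of a matrix or the $\ell_2$ norm of a sequence, and $\|\cdot\|_F$ is the Frobenius norm.

## 2 Problem Setting and Preliminaries

Consider the plant and stage cost
$$
x_{t+1}=Ax_t+Bu_t,\qquad r(x,u)=|x|_Q^2+|u|_R^2,
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $Q\succeq0$ and $R\succ0$.

### 2.1 Policy iteration

Starting from a gain $K_1$, PI alternates the steps
$$
\begin{aligned}
P_i&=Q+K_i^\top RK_i+(A+BK_i)^\top P_i(A+BK_i),\\
K_{i+1}&=-(R+B^\top P_iB)^{-1}B^\top P_iA .
\end{aligned}\tag{1}
$$

**Assumption 1.** The matrix $A+BK_1$ is Schur stable. The discrete algebraic Riccati equation has a stabilizing solution $P^*\succ0$, with gain $K^*$.

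The second requirement holds, for example, if $(A,B)$ is stabilizable and $(Q,A)$ is observable [18]. We call $(A,B,Q,R,K_1)$ a *problem of order $n$* if it satisfies Assumption 1.

DPI replaces (1) by two regressions on the data of episode $i$. With noise-free data and nonsingular regressions, it reproduces (1) exactly [1, Section 4.3]. All results below concern the exact sequence (1), and they apply to DPI under these conditions.

### 2.2 Energy balances

Fix $i$, and put
$$
P=P_i,\qquad D=P_i-P_{i+1},\qquad E=P_i-P^*,\qquad G=R+B^\top PB,
$$
$$
T=A+BK_{i+1},\qquad L=BG^{-1/2},\qquad C=G^{1/2}(K_i-K_{i+1}).
$$
The decrement $D$ is observed, while the error $E$ is not. For a real or complex pair $(x,u)$, define
$$
x'=Ax+Bu,\quad w=G^{1/2}(u-K_{i+1}x),\quad s=Cx,\quad v=(R+B^\top P^*B)^{1/2}(u-K^*x).
$$
Then $x'=Tx+Lw$, and completing the square in $u$ gives
$$
r(x,u)+|x'|_P^2+|s|^2=|x|_P^2+|w|^2,\tag{2}
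$$
$$
r(x,u)+|x'|_{P^*}^2=|x|_{P^*}^2+|v|^2.\tag{3}
$$

**Lemma 1.** Under Assumption 1, every $K_i$ is stabilizing, $0\preceq D\preceq E$, and
$$
D=T^\top DT+C^\top C.\tag{4}
$$
Along the trajectory generated by $K^*$ from any $x_0$,
$$
|x_0|_E^2=\|s\|^2-\|w\|^2.\tag{5}
$$
If the map $w\mapsto s$ with zero initial state has $\ell_2$ gain at most $\gamma<1$, then $E\preceq D/(1-\gamma^2)$.

The first assertions are classical [2, 18]. A short proof of the whole lemma is given in Appendix A.

## 3 A Model-free Optimality Test

### 3.1 Algorithm definition

**Definition 1 (Angles of an episode).** The angles $\vartheta_{i,1}\ge\dots\ge\vartheta_{i,n}$ in $[0,\pi/2)$ are defined by requiring that the numbers $\cos^2\vartheta_{i,j}$ be the eigenvalues of $P_i^{-1}P_{i+1}$. The total angle is $\Theta_i=\sum_{j=1}^n\vartheta_{i,j}$.

The angles do not depend on the state coordinates or on the scale of the cost. Computing them takes one generalized eigenvalue problem and no additional data.

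**Algorithm 1 (DPI with a stopping test).** Given a stabilizing $K_1$ and a tolerance $\varepsilon\in(0,1/3]$, run one episode to obtain $P_1$ and $K_2$. Then, for $i=1,2,\dots$:

1. Run an episode to obtain $P_{i+1}$ and $K_{i+2}$.
2. Compute $\Theta_i$.
3. If $\Theta_i<\pi/4$ and $\tan^2(2\Theta_i)(P_i-P_{i+1})\preceq\varepsilon P_{i+1}$, return $K_{i+1}$.

### 3.2 Analysis of the test

The gain $\gamma$ in Lemma 1 depends on the unknown plant. The next lemma bounds it by the observed angles.

**Lemma 2.** Let $T,L,C$ be real matrices and let $\Lambda=\operatorname{diag}(\sin^2\vartheta_j)$, where $\vartheta_j\ge0$ and $\Theta=\sum_j\vartheta_j<\pi/4$. Suppose that
$$
\left\|\begin{bmatrix}T&L\\C&0\end{bmatrix}\right\|\le1,\qquad T^\top\Lambda T+C^\top C\preceq\Lambda .
$$
Then every trajectory of $x_{t+1}=Tx_t+Lw_t$ with $w\in\ell_2$ satisfies
$$
\sum_{t\ge0}|Cx_t|^2\le\sin^2(2\Theta)\left(|x_0|^2+\|w\|^2\right).
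$$

This yields the main result.

**Theorem 1.** Let Assumption 1 hold and let $\Theta_i<\pi/4$. Then
$$
P^*\succeq\cos^2(2\Theta_i)\,P_i,\tag{6}
$$
$$
P_{i+1}-P^*\preceq\tan^2(2\Theta_i)\,(P_i-P_{i+1}).\tag{7}
$$
If moreover $\Theta_i\le1/3$, then
$$
\Theta_{i+1}\le\tfrac52\,\Theta_i^2 .\tag{8}
$$

Lemma 2 and Theorem 1 are proved in Appendix B. By (7), the gain returned by Algorithm 1 satisfies $(1-\varepsilon)P_{i+1}\preceq P^*$, so the guarantee covers every initial state. By (8), the condition $\Theta_i\le1/3$ persists once it holds. It marks the onset of quadratic convergence, with the same constants for all plants.

### 3.3 Sharpness

**Theorem 2.** Each of the following can be achieved by a controllable single-input problem of order $n$ with $Q\succ0$.

1. Let $n\ge1$, let $\alpha_1\ge\dots\ge\alpha_n>0$ have sum $\pi/4$, and let $N>0$. Then one can have $\vartheta_{1,j}<\alpha_j$ for all $j$ and $P_2\not\preceq NP^*$.
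2. Let $n\ge2$, $\bar\Theta\in(0,\pi/4)$ and $\kappa<\tan^2(2\bar\Theta)$. Then one can have $\Theta_1<\bar\Theta$ and $P_2-P^*\not\preceq\kappa(P_1-P_2)$.

Thus the threshold $\pi/4$ is exact however the total angle is divided among the $n$ directions.

We now apply both theorems to the usual stopping rule. Let $\mathcal G_n(\delta)\in[0,1]$ be the supremum of the relative gap $\lambda_{\max}(I-P_{i+1}^{-1}P^*)$ over all problems of order $n$ and all episodes with $P_i-P_{i+1}\preceq\delta P_i$. The value $1$ means that the suboptimality ratio is unbounded.

**Corollary 1.** Let $\delta=\sin^2\vartheta$ with $0<\vartheta<\pi/2$. If $\vartheta\ge\pi/(4n)$, then $\mathcal G_n(\delta)=1$. If $\vartheta<\pi/(4n)$, then
$$
\tan^2\vartheta\,\tan^2\big((2n-1)\vartheta\big)\le\mathcal G_n(\delta)\le\min\big\{\tan^2\vartheta\,\tan^2(2n\vartheta),\ \sin^2(2n\vartheta)\big\}<1 .
$$

Theorem 2 and Corollary 1 are proved in Appendix C.

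**Remark 1.** A tolerance of $10^{-2}$ gives a uniform guarantee exactly for $n\le7$, and a tolerance of $10^{-3}$ exactly for $n\le24$. Well below the threshold, the worst-case gap is of order $n^2\delta^2$.

## 4 The Number of Episodes

The threshold in Corollary 1 decreases like $n^{-2}$. This leaves open the possibility that PI spends a long time making changes too large for the test to succeed, yet too small to give useful progress. To rule this out, we use the potential
$$
\Phi_i=\int_0^1\ln\det\left(I+t^{-4}(P^*)^{-1}(P_i-P^*)\right)dt .\tag{9}
$$
It weights small eigenvalues of the error more heavily than $\ln\det P_i$ does. It is needed only in the analysis.

**Lemma 3.** Under Assumption 1, if $\Theta_i>1/3$, then $\Phi_i-\Phi_{i+1}>1/32$.

**Theorem 3.**

1. Under Assumption 1, the number of indices $i$ with $\Theta_i>1/3$ is at most
$$
32\left(\ln\frac{\det P_1}{\det P^*}+4n\right).
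$$
If $P_1\preceq MP^*$, Algorithm 1 stops after at most $32n(\ln M+4)+\log_2\ln(1/\varepsilon)+6$ episodes.
2. For every $n\ge1$ and $M\ge12$, there is a controllable single-input problem of order $n$ with $Q\succ0$ and $P_1\preceq MP^*$ such that $P_i\not\preceq2P^*$ for all $i\le n\log_2M-3$.

Lemma 3 and Theorem 3 are proved in Appendix D. The second statement concerns the iterates themselves. Hence, in the worst case over problems with given $n$ and $M\ge12$, no valid stopping rule for PI improves the term $n\log M$ by more than a universal factor, even if the rule knows the plant.

## 5 Discussion

### 5.1 The contraction constant

The analysis in [1] uses a constant $c<1$ with $\|P_{i+1}-P^*\|_F\le c\|P_i-P^*\|_F$. No single constant serves all problems, even for $n=2$ (Appendix C.3). Inequality (7), however, is equivalent to
$$
P_{i+1}-P^*\preceq\sin^2(2\Theta_i)\,(P_i-P^*).
$$
Whenever $\Theta_i<\pi/4$, the direct scheme therefore measures a valid contraction factor for that episode.

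### 5.2 Direct and indirect schemes

The kernels of an indirect scheme are computed on an estimate. If the estimate is frozen at a wrong value, small angles certify near-optimality for that estimate only. Directly measured kernels refer to the true plant. Since $K_1$ is arbitrary in Theorem 1, two exact DPI episodes can test any gain that stabilizes the plant, including one designed from a model.

### 5.3 Information used by the test

If $P_i-P_{i+1}\preceq\alpha Q$, then (4) and (5) give the familiar bound $P_i\preceq(1+\alpha)P^*$. Table 1 compares the available tests. Theorem 2 concerns guarantees based on the angles alone. A test that also uses $Q$, the gains or the raw data may do better on a particular problem.

| Test | Information needed | What must be small |
|---|---|---|
| Riccati residual [8] | Model and weights | Residual, scaled by an inverse Lyapunov operator |
| Bellman inequality [9] | Two kernels and $Q$ | Change of the kernel relative to $Q$ |
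| Theorem 1 | Two kernels | Change of the kernel relative to itself |

*Table 1: A posteriori tests of near-optimality.*

## 6 Examples

Both examples are evaluated in closed form.

**A slow integrator.** Take $A=B=R=1$, $Q=h^2$ and $K_1=-2h$. As $h\to0$, we have $P^*\sim h$, $P_1\sim1.25h$ and $P_2\sim1.025h$. The factor $1+\alpha$ from Section 5.3 grows like $0.225/h$. In contrast, $\cos(2\Theta_1)\to0.64$, and (7) certifies $P_2\le1.47P^*$ for all sufficiently small $h$.

**A premature stop.** In the family of Appendix C, take $n=8$ and $\beta_j=0.098j$. In the limit, $P_1-P_2=\sin^2(0.098)P_1$, so the cost improves by less than one percent from every initial state. Nevertheless, by (13), the cost of $K_2$ from one initial state is more than $18$ times optimal. Here $\Theta_1=0.784$ is just below $\pi/4$, the factor in (7) is very large, and Algorithm 1 continues.

## 7 Conclusion

For exact, noise-free policy iteration with $P^*\succ0$, identification is not needed to recognize convergence. Two successive kernels bound the suboptimality whenever their total angle is below $\pi/4$, and this threshold is exact. The worst-case number of episodes before the test succeeds is within a universal factor of what PI itself requires, for fixed accuracy and $M\ge12$.

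We have not treated noisy evaluations or inexact improvement steps. We also do not claim that the constants in (6), (8) or Theorem 3 are optimal. The examples of Appendix C.2 satisfy $\tan\Theta_{i+1}=\tan^2\Theta_i$ in the limit. Whether the corresponding inequality holds for every problem with $\Theta_i<\pi/4$ remains open.

## Appendix A: Proof of Lemma 1

Suppose that $K_i$ is stabilizing. Summing (3) along its closed loop gives $E\succeq0$. Subtracting (3) from (2) gives
$$
|x'|_E^2+|v|^2+|s|^2=|x|_E^2+|w|^2 .\tag{10}
$$
Let $Tx=\lambda x$ with $|\lambda|\ge1$, and take $w=0$. Then (10) forces $v=0$, so $(A+BK^*)x=\lambda x$ and hence $x=0$. Thus $K_{i+1}$ is stabilizing, and $P_{i+1}\succeq P^*$. Induction covers all $i$.

Setting $w=0$ in (2) and subtracting the evaluation equation for $K_{i+1}$ gives (4). Therefore $|x|_D^2=\sum_{t\ge0}|CT^tx|^2\ge0$.

Along the optimal trajectory $v=0$, so summing (10) gives (5). Splitting $s$ into its free and forced responses gives $\|s\|\le|x_0|_D+\gamma\|w\|$. Consequently,
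$$
|x_0|_E^2\le\max_{\omega\ge0}\left[(|x_0|_D+\gamma\omega)^2-\omega^2\right]=\frac{|x_0|_D^2}{1-\gamma^2}.\qquad\blacksquare
$$

## Appendix B: Validity of the test

### B.1 Proof of Lemma 2

We remove the states of the adjoint system one at a time. Each removal turns a certain unit vector by at most twice the corresponding angle.

Since $T^\top T\preceq I$, adding a small multiple of $I$ to $\Lambda$ preserves the hypotheses. By continuity we may assume $\Lambda\succ0$. Let $\mathcal M$ be the block matrix in the statement and put $\mathcal N=(I-\mathcal M\mathcal M^\top)^{1/2}$. For all $(\xi,y)$,
$$
|T^\top\xi+C^\top y|^2+|L^\top\xi|^2+|\mathcal N(\xi,y)|^2=|\xi|^2+|y|^2,\tag{11}
$$
$$
|T^\top\xi+C^\top y|_{\Lambda^{-1}}^2\le|\xi|_{\Lambda^{-1}}^2+|y|^2.\tag{12}
$$
Inequality (12) holds because the matrix obtained by stacking $\Lambda^{1/2}T\Lambda^{-1/2}$ on $C\Lambda^{-1/2}$ is a contraction, and so is its transpose.

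**Truncated systems.** Fix $y_0,\dots,y_{N-1}$ with $\sum_t|y_t|^2=1$. For $k=0,\dots,n$, let $\Pi_k$ project onto the first $k$ coordinates. Starting from $\xi_0^k=0$, define
$$
z_t^k=T^\top\xi_t^k+C^\top y_t,\qquad \xi_{t+1}^k=\Pi_kz_t^k,\qquad
o_t^k=\big((I-\Pi_k)z_t^k,\ L^\top\xi_t^k,\ \mathcal N(\xi_t^k,y_t)\big).
$$
Summing (11) shows that $Z^k=(\xi_N^k,o_0^k,\dots,o_{N-1}^k)$ is a unit vector.

**One truncation.** Fix $k\ge1$ and put $\sigma=\sin\vartheta_k$. Drop the superscript $k$, and use hats for the superscript $k-1$. Let
$$
V_t=|\xi_t-\hat\xi_t|^2+\sigma^2|\xi_t+\hat\xi_t|_{\Lambda^{-1}}^2 .
$$
Apply (11) to $(\xi_t-\hat\xi_t,0)$ and (12) to $(\xi_t+\hat\xi_t,2y_t)$. If $d_t$ denotes the last two blocks of $o_t-\hat o_t$, we obtain
$$
|z_t-\hat z_t|^2+\sigma^2|z_t+\hat z_t|_{\Lambda^{-1}}^2+|d_t|^2\le V_t+4\sigma^2|y_t|^2 .
$$
Consider the first two terms coordinate by coordinate.

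- A coordinate $j<k$ contributes exactly its share of $V_{t+1}$.
- Coordinate $k$ contributes $2z_{t,k}^2+2\hat z_{t,k}^2$. Its share of $V_{t+1}$ is $2z_{t,k}^2$, and its share of $|o_t-\hat o_t|^2$ is $\hat z_{t,k}^2$.
- A coordinate $j>k$ contributes at least $(z_{t,j}-\hat z_{t,j})^2$, which is its share of $|o_t-\hat o_t|^2$.

Hence $V_{t+1}+|o_t-\hat o_t|^2\le V_t+4\sigma^2|y_t|^2$. Summing over $t$ gives $|Z^k-Z^{k-1}|\le2\sin\vartheta_k$. The angle between these two unit vectors is therefore at most $2\vartheta_k$.

**Conclusion.** By the triangle inequality on the sphere, the angle between $Z^n$ and $Z^0$ is at most $2\Theta<\pi/2$. Since $\xi_t^0=0$ for all $t$, the vector $Z^0$ vanishes in the blocks occupied by $\xi_N$ and $L^\top\xi_t$. Thus
$$
|\xi_N^n|^2+\sum_{t<N}|L^\top\xi_t^n|^2\le\sin^2(2\Theta).
$$
Telescoping $(\xi_{N-t}^n)^\top x_t$ gives
$$
\sum_{t<N}y_{N-1-t}^\top Cx_t=(\xi_N^n)^\top x_0+\sum_{t<N}(L^\top\xi_{N-1-t}^n)^\top w_t .
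$$
Apply the Cauchy–Schwarz inequality, maximize over $y$, and let $N\to\infty$. $\blacksquare$

### B.2 Proof of Theorem 1

Choose state coordinates with $P_i=I$ and $D=\operatorname{diag}(\sin^2\vartheta_{i,j})$. Equations (2) and (4), together with $r\ge0$, give the hypotheses of Lemma 2. Put $\gamma=\sin(2\Theta_i)$. By (5),
$$
|x_0|_E^2\le\gamma^2\left(|x_0|_P^2+\|w\|^2\right)-\|w\|^2\le\gamma^2|x_0|_P^2,
$$
which is (6). Lemma 2 with zero initial state and Lemma 1 give $E\preceq D/(1-\gamma^2)$. Subtracting $D$ gives (7).

Now let $\Theta_i\le1/3$. Since $P_{i+2}\succeq P^*$, inequality (7) implies $P_{i+1}-P_{i+2}\preceq\tan^2(2\Theta_i)D$. Comparing eigenvalues relative to $P_{i+1}$ yields
$$
\sin\vartheta_{i+1,j}\le\tan(2\Theta_i)\tan\vartheta_{i,j}.
$$
On $[0,\Theta_i]$, the function $t\mapsto\arcsin(\tan(2\Theta_i)\tan t)$ is convex and vanishes at zero, so it is superadditive. Therefore $\Theta_{i+1}\le\arcsin(\tan(2\Theta_i)\tan\Theta_i)$. The function $t^{-2}\arcsin(\tan2t\tan t)$ has nonnegative Taylor coefficients, and its value at $1/3$ is $2.483\ldots<5/2$. This proves (8). $\blacksquare$

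## Appendix C: Extremal problems

### C.1 A family with separated time scales

For small $h>0$, take $m=1$ and
$$
\nu_j=1-h^j,\qquad A=\operatorname{diag}(1/\nu_j),\qquad B_j=\frac{\sqrt{1-\nu_j^2}}{\nu_j},\qquad Q=0,\qquad R=1 .
$$
The pair $(A,B)$ is controllable. This is a minimum-energy stabilization problem, so the stabilizing Riccati solution exists and the optimal poles are the reflected open-loop poles $\nu_j$ [18].

Let $q_0=1$ and $q_1,\dots,q_n>0$, and put $p_j=q_j/q_{j-1}$. A family of gains has *profile* $q$ if its closed-loop poles are real and have the form $\mu_j=1-h^jp_j(h)$, with $p_j(h)\to p_j$ as $h\to0$. Every profile is attained by pole placement.

**Lemma 4.** As $h\to0$, we have $P^*\to I$. If $K_i$ has profile $q$, then
$$
P_i\to\operatorname{diag}\left(\frac{(q_j+q_{j-1})^2}{4q_jq_{j-1}}\right),
$$
and $K_{i+1}$ has profile $q_j^+=(q_j+q_j^{-1})/2$.

*Proof.* For $\mu\in(0,1)$, let $k_\mu=\sqrt{1-\mu^2}\,(\mu^t)_{t\ge0}\in\ell_2$. Any input $u\in\ell_2$ that drives the state to zero satisfies $x_{0,j}=-\langle k_{\nu_j},u\rangle$. Under $K_i$, the input is a linear combination of the sequences $k_{\mu_l}$. Hence
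$$
P_i=S_{\nu\mu}^{-\top}S_{\mu\mu}S_{\nu\mu}^{-1},\qquad
(S_{\nu\mu})_{jl}=\langle k_{\nu_j},k_{\mu_l}\rangle=\frac{\sqrt{(1-\nu_j^2)(1-\mu_l^2)}}{1-\nu_j\mu_l},
$$
with $S_{\mu\mu}$ defined in the same way. As $h\to0$, $S_{\mu\mu}\to I$ and $S_{\nu\mu}\to\operatorname{diag}(2\sqrt{p_j}/(1+p_j))$. This gives the limit of $P_i$. The optimal gain has profile $(1,\dots,1)$, so $P^*\to I$.

Let $\chi,\chi_+,\chi_*$ be the closed-loop characteristic polynomials of $K_i,K_{i+1},K^*$. Put $g=\chi_+/\chi$ and $\psi=\chi_*/\chi$. For $|z|=1$, take $x=(zI-A-BK_i)^{-1}B$ and $u=K_ix+1$, so that $x'=zx$. The matrix determinant lemma gives $u=\det(zI-A)/\chi(z)$ and $u-K_{i+1}x=g(z)$. Thus (2) reads $|u|^2=G(|g|^2-|g-1|^2)$. As an identity of rational functions, this is
$$
g(z)+g(1/z)-1=\frac{\psi(z)\psi(1/z)}{G\prod_l\nu_l^2}.
$$
The constant denominator tends to $1$, because $B\to0$ and $P_i$ is bounded.

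Write $g(z)=1+\sum_j r_j/(z-\mu_j)$. Evaluating the factors of $\psi$ separately gives
$$
h^{-j}\operatorname*{Res}_{z=\mu_j}\psi\to\frac{1-p_j}{q_{j-1}},\qquad
\psi(1/\mu_j)\to\frac{1+p_j}{2p_jq_{j-1}} .
$$
Comparing residues, we find $h^{-j}r_j\to p_j(g_j-g_{j-1})$, where $g_j=(1+q_j^{-2})/2$. It follows that
$$
(\sigma+p_j(h))\,g(1+h^j\sigma)\to g_{j-1}\sigma+p_jg_j,
$$
locally uniformly for real $\sigma\ne0$. The limit changes sign at $\sigma=-p_jg_j/g_{j-1}$. Hence $\chi_+$ has a real root $1-h^j(p_jg_j/g_{j-1}+o(1))$ for each $j$. These $n$ roots are distinct for small $h$, so the new profile is $q_jg_j=q_j^+$. $\blacksquare$

The weight $Q$ can be made positive definite. For fixed $h$, replace $Q=0$ by $Q=\tau I$ and let $\tau\downarrow0$. Each iterate is continuous in $\tau$. The optimal kernel also converges, since it lies between the old optimal kernel and the new cost of the old optimal gain. Thus any finite set of strict inequalities satisfied by the limits in Lemma 4 holds for an actual problem with $Q\succ0$. We may therefore compute with the limits.

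### C.2 Proofs of Theorem 2 and Corollary 1

Choose $0=\beta_0<\beta_1<\dots<\beta_n<\pi/4$, and give $K_1$ the profile $q_j=\tan(\pi/4+\beta_j)$. Then $q_j^+=1/\cos2\beta_j$. Put
$$
a_j=\beta_j+\beta_{j-1},\qquad b_j=\beta_j-\beta_{j-1},\qquad d_j=\cos2\beta_j\cos2\beta_{j-1}.
$$
By Lemma 4, the limiting kernels are diagonal, with $P^*=I$ and
$$
(P_1)_{jj}=\frac{\cos^2a_j}{d_j},\qquad
(P_2)_{jj}=\frac{\cos^2a_j\cos^2b_j}{d_j},\qquad
(P_2-P^*)_{jj}=\frac{\sin^2a_j\sin^2b_j}{d_j}.\tag{13}
$$
In particular, the angles of the first episode are the numbers $b_j$.

For the first statement of Theorem 2, take $b_j=t\alpha_j$ and let $t\uparrow1$. Then $\cos2\beta_n\to0$, while $\cos2\beta_{n-1}$ stays bounded away from zero. Hence $(P_2)_{nn}\ge\cos2\beta_{n-1}/(4\cos2\beta_n)\to\infty$.

For the second statement, (13) gives $(P_2-P^*)_{nn}=\tan^2(a_n)\,(P_1-P_2)_{nn}$. Since $n\ge2$, we may take $\beta_{n-1}<\beta_n<\bar\Theta$ with both numbers arbitrarily close to $\bar\Theta$.

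In Corollary 1, the hypothesis gives $\Theta_i\le n\vartheta$ and $P_i-P_{i+1}\preceq\tan^2\vartheta\,P_{i+1}$. The upper bounds then follow from (6) and (7). For the lower bound, take $\beta_j=jt\vartheta$ with $t\uparrow1$. By (13), the relative gap in coordinate $n$ is $\tan^2a_n\tan^2b_n$, which has the stated limit. The case $\vartheta\ge\pi/(4n)$ follows from Theorem 2 with $\alpha_j=\pi/(4n)$. $\blacksquare$

### C.3 Absence of a uniform contraction constant

Take $n=2$ and the profile $(N,N^3)$. As $N\to\infty$, the diagonal entries of $P_1-I$ are asymptotic to $N/4$ and $N^2/4$. Those of $P_2-I$ are asymptotic to $N/8$ and $N^2/4$. Hence $\|P_2-P^*\|_F/\|P_1-P^*\|_F\to1$.

## Appendix D: Counting episodes

In D.1 and D.2 we use coordinates with $P^*=I$. For $|\zeta|<1$, put
$$
X=(I-\zeta T)^{-1}L,\qquad Y=C(I-\zeta T)^{-1},\qquad \phi=\zeta CX,\qquad \rho=\sqrt{1-|\zeta|^2}.
$$
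The $\ell_2$ gain from $w$ to $s$ is $\sup_{|\zeta|<1}\|\phi(\zeta)\|$. Moreover, $\phi(0)=0$ and $d\phi/d\zeta=YX$.

We have $Yx=\sum_k\zeta^kCT^kx$ and $\sum_k|CT^kx|^2=|x|_D^2$. The Cauchy–Schwarz inequality and Hilbert's inequality $\sum_{k,l\ge0}c_kc_l/(k+l+1)\le\pi\sum_kc_k^2$ [19] give, respectively,
$$
\rho^2Y^{\mathsf H}Y\preceq D,\qquad
\int_0^1Y(t\omega)^{\mathsf H}Y(t\omega)\,dt\preceq\pi D\quad\text{for }|\omega|=1.\tag{14}
$$

### D.1 A pointwise estimate

Inequalities (14) control $Y$. The next lemma controls $X$ by $Y$ wherever $\phi$ is small.

**Lemma 5.** Suppose that $D\preceq P/4$ and $\|\phi(\zeta)\|\le1/2$. For $\eta\in(0,1]$, put $E_\eta=E+\eta I$. Then
$$
\operatorname{tr}\left(X^{\mathsf H}E(I+E)E_\eta^{-1}X\right)\le2\eta^{-1/2}\operatorname{tr}\left(YE_\eta^{-1}Y^{\mathsf H}\right).
$$

*Proof.* We compute the determinant of one Hermitian form in two coordinate systems.

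**Coordinates.** For complex $(x,u)$, set
$$
y=(x-\zeta x')/\rho,\qquad y'=(x'-\bar\zeta x)/\rho .
$$
For every Hermitian $H$, we have $|y'|_H^2-|y|_H^2=|x'|_H^2-|x|_H^2$. Thus (3) and (10) remain true with $(y,y')$ in place of $(x,x')$ in the terms weighted by $P^*$ and $E$.

Since $x=\rho(I-\zeta T)^{-1}y+\zeta Xw$, the pair $(y,w)$ is a coordinate system on $\mathbb C^{n+m}$. In these coordinates, $s=\rho Yy+\phi w$, and $y'=\rho Xw$ when $y=0$. The pair $(y,v)$ is also a coordinate system, because $A+BK^*$ is Schur stable. We may therefore write
$$
v=Jy+Fw,\qquad y'=Uy+Wv,
$$
with $F$ invertible and $WF=\rho X$. Equation (3) shows that $[U\ \ W]$ is a contraction. Together with (10) at $y=0$, this gives
$$
UU^{\mathsf H}+WW^{\mathsf H}\preceq I,\qquad
F^{\mathsf H}F=I-\phi^{\mathsf H}\phi-\rho^2X^{\mathsf H}EX\preceq I.\tag{15}
$$

**Determinants.** Adding $\eta|y|^2$ to (10) yields
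$$
|y|_{E_\eta}^2+|w|^2-|s|^2=\eta|y|^2+|v|^2+|y'|_E^2 .
$$
Put $S=I-\phi\phi^{\mathsf H}\succeq\frac34I$ and $\Gamma_\eta=\rho^2S^{-1/2}YE_\eta^{-1}Y^{\mathsf H}S^{-1/2}$. The right side is positive definite, so $\Gamma_\eta\prec I$. Taking determinants of both sides in the coordinates $(y,w)$ and using (15), we obtain
$$
\begin{aligned}
\det E_\eta\,\det S\,\det(I-\Gamma_\eta)
&=|\det F|^2\det\left(\eta I+E^{1/2}(UU^{\mathsf H}+\eta WW^{\mathsf H})E^{1/2}\right)\\
&\le|\det F|^2\det\left(E_\eta-(1-\eta)E^{1/2}WW^{\mathsf H}E^{1/2}\right).
\end{aligned}
$$
For $0\preceq H'\prec H$, we have $\det(H-H')\le\det H\,\exp(-\operatorname{tr}H^{-1}H')$. By (15), the first factor on the right is therefore at most
$$
\det S\,\exp\left(-\rho^2\operatorname{tr}X^{\mathsf H}EX\right).
$$
Since $\|F\|\le1$ implies $WW^{\mathsf H}\succeq\rho^2XX^{\mathsf H}$, the second factor is at most
$$
\det E_\eta\,\exp\left(-(1-\eta)\rho^2\operatorname{tr}X^{\mathsf H}EE_\eta^{-1}X\right).
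$$
Using $E+(1-\eta)EE_\eta^{-1}=E(I+E)E_\eta^{-1}$, we arrive at
$$
\rho^2\operatorname{tr}\left(X^{\mathsf H}E(I+E)E_\eta^{-1}X\right)\le-\ln\det(I-\Gamma_\eta).\tag{16}
$$

**Removing the logarithm.** Since $E+I=P$, (14) and the hypotheses give $\Gamma_1\preceq I/3$. The map $\eta\mapsto I-\Gamma_\eta$ is concave and positive definite on $(0,1]$. Hence
$$
I-\Gamma_\eta\succeq\eta(I-\Gamma_1)\succeq\tfrac23\eta I .
$$
For $0\le g<1$, we have $-\ln(1-g)\le g/\sqrt{1-g}$. The right side of (16) is thus at most
$$
\sqrt{\frac{3}{2\eta}}\cdot\frac43\,\rho^2\operatorname{tr}\left(YE_\eta^{-1}Y^{\mathsf H}\right).
$$
As $\frac43\sqrt{3/2}<2$, the lemma follows. $\blacksquare$

### D.2 Proof of Lemma 3

For $e>0$, define
$$
a(e)=\int_0^1\frac{dt}{e+t^4},\qquad b(e)=e(1+e)\int_0^1\frac{t^2\,dt}{e+t^4}.
$$
Set $a(0)=b(0)=0$. This convention is harmless because $D$ and $Y$ vanish on $\ker E$, by $D\preceq E$ and (14). Restricting both integrals to $t^4\le\min\{e,1\}$ gives, for $e>0$,
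$$
e\,a(e)\ge\tfrac12\min\{e,1\}^{1/4},\qquad a(e)b(e)\ge\tfrac1{12}.\tag{17}
$$
Concavity of $\ln\det$ in (9) gives
$$
\Phi_i-\Phi_{i+1}\ge\Delta:=\operatorname{tr}\big(a(E)D\big)\ge\operatorname{tr}(P^{-1}D).
$$
It suffices to show that $\Delta\le1/32$ implies $\Theta_i\le1/3$. So suppose that $\Delta\le1/32$, which in particular gives $D\preceq P/4$.

At any $\zeta$ with $\|\phi(\zeta)\|\le1/2$, apply Lemma 5 with $\eta=t^4$, multiply by $t^2$, and integrate over $t$. This yields $\|b(E)^{1/2}X\|_F^2\le2\|Ya(E)^{1/2}\|_F^2$. By (17),
$$
\left\|\frac{d\phi}{d\zeta}\right\|=\|YX\|\le\sqrt{12}\,\|Ya(E)^{1/2}\|_F\,\|b(E)^{1/2}X\|_F\le5\operatorname{tr}\left(a(E)Y^{\mathsf H}Y\right).
$$
Suppose that $\|\phi\|$ reaches $1/2$ on some radius of the unit disc. Integrating from $0$ to the first such point and using (14) gives
$$
\tfrac12\le5\pi\Delta\le\tfrac{5\pi}{32}<\tfrac12,
$$
a contradiction. Hence the gain from $w$ to $s$ is at most $1/2$, and Lemma 1 gives $D\succeq\frac34E$.

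Let $e_1\ge\dots\ge e_n$ be the eigenvalues of $E$. By (17),
$$
\tfrac1{32}\ge\Delta\ge\tfrac38\sum_j\min\{e_j,1\}^{1/4}.
$$
Thus every $e_j<1$ and $\sum_je_j^{1/4}\le1/12$. Since $D\preceq E$ and $P_{i+1}\succeq I$, we have $\tan^2\vartheta_{i,j}\le e_j$. Therefore $\Theta_i\le\sum_je_j^{1/2}\le1/144$. $\blacksquare$

### D.3 Proof of Theorem 3

**Upper bound.** The sequence $\Phi_i$ is nonnegative and nonincreasing. For $0<t\le1$, we have $1+t^{-4}e\le t^{-4}(1+e)$, so
$$
\Phi_1\le\ln\frac{\det P_1}{\det P^*}+4n .
$$
Lemma 3 now bounds the number $N$ of indices with $\Theta_i>1/3$. By (8), these are the first $N$ indices, and
$$
\Theta_{N+1+k}\le\tfrac25\left(\tfrac56\right)^{2^k}\qquad(k\ge0).
$$
For $k=\lceil\log_2\ln(1/\varepsilon)\rceil+3$, the right side is at most $\varepsilon$. If $\Theta_i\le1/3$, then
$$
\tan^2(2\Theta_i)\,D\preceq\tan^2(2\Theta_i)\tan^2\Theta_i\,P_{i+1}\preceq\left(\tfrac52\Theta_i^2\right)^2P_{i+1}\preceq\Theta_iP_{i+1}.
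$$
Algorithm 1 therefore stops by $i=N+1+k$, having used at most $N+k+2$ episodes. Finally, $P_1\preceq MP^*$ implies $\det P_1/\det P^*\le M^n$.

**Lower bound.** In Lemma 4, give $K_1$ the profile $q_j=M^j$. In the limit, $P_1=\frac{(1+M)^2}{4M}I\prec MI$. For $q\ge1$, the update $q^+=(q+q^{-1})/2$ satisfies $q^+\ge q/2$ and $0\le q^+-1\le(q-1)/2$. After $k$ steps, the ratio $p$ of profile entries $n$ and $n-1$ thus satisfies
$$
p\ge\frac{2^{-k}M^n}{1+2^{-k}M^{n-1}}=\frac1{M^{-1}+2^kM^{-n}} .
$$
If $M\ge12$ and $k\le n\log_2M-4$, then $p>6$. The last diagonal entry of the limiting $P_{k+1}$ is then $(1+p)^2/(4p)>2$, while $P^*=I$. These are finitely many strict inequalities, so they hold for an actual problem with $Q\succ0$, as explained after Lemma 4. $\blacksquare$
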